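\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Notation}{Notation}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Wasserstein convergence of sparse random regular graphs: worst-case unitary colors of slowly growing dimension, and sharp tails for $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the spectral measures of a uniformly random $(q_n+1)$-regular graph on $n$ vertices under unitary colors that may be chosen after the graph is seen. Suppose that $q_n\to\infty$, $q_n=o(n)$ and $N_n=(n/q_n)^{o(1)}$. For each $p\in[1,\infty)$, we prove that the largest $p$-Wasserstein distance to the semicircle distribution, over all colors of dimension at most $N_n$, is almost surely $(1+o(1))q_n^{1/2}n^{-1/p}+o(1)$. In particular, these colored graphs, which include all lifts with at most $N_n$ sheets, converge simultaneously if and only if $q_n=o(n^{2/p})$. This extends a theorem of Gong, Li and Liu, which requires $q_n=n^{o(1)}$. For $p>2$ and $q_n=o(n^{2/p})$, we also show that the distance exceeds a fixed $\varepsilon>0$ with probability $\exp(-(\varepsilon^p/2+o(1))\,nq_n^{2-p/2}\log(n/q_n))$, with or without colors.
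\end{abstract}

\section{Introduction}

The spectrum of a regular graph with few short circles is close to that of a tree. This principle goes back to McKay \cite{McKay} for fixed degree, and Dumitriu and Pal \cite{DP} used it to obtain the semicircle distribution $\mu_\infty$ for random regular graphs of slowly growing degree. It is also insensitive to unitary matrices placed on the edges. More precisely, let $G$ be a $(q+1)$-regular graph on $n$ vertices, and let $A^\sigma$ be its adjacency matrix with a $U(N)$-color $\sigma$, see Definition \ref{def:color}. Signings, magnetic potentials and $N$-lifts are examples. The normalized spectral measure is
\begin{equation}\label{eq:measure}
\mu(G,\sigma):=\frac1{nN}\sum_{k=1}^{nN}\delta_{q^{-1/2}\lambda_k(A^\sigma)},
\end{equation}
and we write $\mu(G)$ for the trivial color. If $X_{r,q}$ is the Chebyshev-type polynomial that counts non-backtracking walks of length $r$, and $f_r(G)$ is the number of closed such walks, then
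\begin{equation}\label{eq:nbw}
\left|\int_{\mathbb R}X_{r,q}\,d\mu(G,\sigma)\right|\le q^{-r/2}\frac{f_r(G)}{n}.
\end{equation}
Gong, Li and Liu \cite[Theorem 4.1 and Corollary 4.2]{GLL} show that the right-hand side tends to zero almost surely for a uniformly random graph with $q\to\infty$ and $q=n^{o(1)}$. They deduce almost sure convergence to $\mu_\infty$ in the Wasserstein distance $W_p$, for all finite $p$ and all colors.

This argument stops when $q$ is a power of $n$, since the trivial eigenvalue alone contributes about $q^{r/2}/n$ to the $r$-th moment. For the trivial color, one can remove that eigenvalue, and much is known. Tran, Vu and Wang \cite{TVW} prove weak convergence to $\mu_\infty$ whenever $q\to\infty$ and $q=o(n)$. Together with the spectral gap bounds of \cite{CGJ,TY}, this gives $W_p$ convergence of $\mu(G)$ in probability if also $q=o(n^{2/p})$. For local laws and universality, see \cite{BKY,HMY,HHW} and the references therein. These results do not apply to a color that depends on the graph, for which there is no explicit eigenvector to remove. A union bound over colors also fails once $N^2\gg\log(n/q)$: a net of colors has $\exp(\Theta(N^2nq))$ elements, while there are only $\exp(O(nq\log(n/q)))$ graphs.

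In this paper, we extend the theorem of Gong, Li and Liu to the optimal range of degrees for each $p$, uniformly over colors of growing dimension. Suppose that $q\to\infty$, $q=o(n)$ and $N_n=(n/q)^{o(1)}$. In Theorem \ref{thm:main} we show that for each $p\in[1,\infty)$, almost surely,
\begin{equation}\label{eq:intro1}
\sup_{N\le N_n}\ \sup_{\sigma}\ W_p(\mu(G,\sigma),\mu_\infty)=(1+o(1))\,q^{1/2}n^{-1/p}+o(1).
\end{equation}
The main term is the cost of transporting the trivial eigenvalue, so the trivial color is asymptotically the worst one. In Theorem \ref{thm:tail} we determine how unlikely a failure of convergence is. If in addition $p>2$ and $q=o(n^{2/p})$, then for each fixed $\varepsilon>0$,
\begin{equation}\label{eq:intro2}
\PP\big(W_p(\mu(G),\mu_\infty)>\varepsilon\big)=\exp\left(-\Big(\frac{\varepsilon^p}{2}+o(1)\Big)\,nq^{2-p/2}\log\frac nq\right),
\end{equation}
and the supremum in \eqref{eq:intro1} has the same tail. In the range $q=n^{o(1)}$ of \cite{GLL}, both results hold with no bound on the dimension. We do not know whether a bound is needed for larger degrees.

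The results closest to \eqref{eq:intro2} are the upper tails for subgraph and homomorphism counts in random regular graphs of Bhattacharya and Dembo \cite{BD}, Gunby \cite{Gunby}, and Basak and Karmakar \cite{BK}. Our lower bound plants cliques, as is done in those works. The upper bound needs a different argument, since $\int|x|^p\,d\mu(G)$ is not a subgraph count for general $p$. We also mention that the exponent $2/p$, for arbitrary coefficients on a random support, is familiar from Bourgain's theorem on $\Lambda(p)$-sets \cite{Bourgain}.

In Section \ref{sec:moments}, we prove a criterion that replaces \eqref{eq:nbw}. We compare a power of the colored matrix with a product of random sparsifications of it. Such a product is described by $o(nq)$ bits, which is too few to locate the edges of a random graph, and this forces the Catalan recursion for the moments. The sparsification is that of \cite{AM,AHK}, and the use of short descriptions is inspired by the container method \cite{BMS,ST}. In Section \ref{sec:higher}, we construct for every color a substitute for the trivial eigenvalue, by the duality argument behind the dense model theorem \cite{Gowers,RTTV}, and we prove the two theorems.

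\section{Preliminaries}

\subsection{Colored graphs and block matrices}

Let $G(n,d)$ be the set of simple $d$-regular graphs on $[n]=\{1,\dots,n\}$, with the uniform probability measure. For $G\in G(n,d)$, we denote by $E$, $\vec E$ and $A$ its edges, directed edges and adjacency matrix. As in \cite{GLL}, cycles are called circles.

\begin{Notation}
We put
\[
d=q+1,\qquad m=nd/2,\qquad \omega=n/d,\qquad \Lambda=\log\omega .
\]
Limits are taken as $n\to\infty$ with $nd$ even, and the index $n$ is often omitted. Except in Lemma \ref{lem:necessary}, we assume that $d\to\infty$ and $\omega\to\infty$, and inequalities are asserted for large $n$.
\end{Notation}

\begin{definition}\label{def:color}
A \emph{$U(N)$-color} is a map $\sigma:\vec E\to U(N)$ with $\sigma(y,x)=\sigma(x,y)^{-1}$. The matrix $A^\sigma$ has the $N\times N$ block $\sigma(x,y)$ at each $(x,y)\in\vec E$, and zero blocks elsewhere. We put $H=d^{-1/2}A^\sigma$. A \emph{weight} is a map $w:E\to[0,1]$. We write $|w|^2=\sum_{e\in E}w_e^2$, and $H[w]$ for the matrix with blocks $w_{xy}H_{xy}$.
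\end{definition}

For an $nN\times nN$ matrix $M$, we denote blocks by $M_{xy}$ and scalar entries by $M_{\alpha\beta}$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_*$. The normalized trace and Schatten norms are
\[
\tau(M)=\frac{\Tr M}{nN},\qquad \|M\|_p=\tau(|M|^p)^{1/p}.
\]
For $F\subset[n]^2$, the matrix $M|_F$ keeps the blocks in $F$ and is zero elsewhere. The block-diagonal part of $M$ is $\Delta M$, and $M^\circ=M-\Delta M$. Notice that $\|\Delta M\|\le\|M\|$. For Hermitian $M$ and $p\ge2$,
\begin{equation}\label{eq:norms}
\|M\|\le\max_x\sum_y\|M_{xy}\|,\qquad \|M\|_p^p\le\|M\|^{p-2}\|M\|_2^2 .
\end{equation}
In particular, for every weight and every color,
\begin{equation}\label{eq:weight}
\|H[w]\|\le\sqrt d,\qquad \|H[w]\|_2^2=|w|^2/m .
\end{equation}

\subsection{Wasserstein distance and moments}

The distance $W_p(\mu,\nu)$ is the $L^p[0,1]$ distance between the inverse distribution functions of $\mu$ and $\nu$. It is nondecreasing in $p$. The semicircle distribution $\mu_\infty$ has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. Its moments $\kappa_r$ satisfy
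\begin{equation}\label{eq:catalan}
\kappa_0=1,\qquad\kappa_1=0,\qquad\kappa_{r+1}=\sum_{i=1}^r\kappa_{i-1}\kappa_{r-i}.
\end{equation}
Let $\mu_M$ be the empirical eigenvalue distribution of a Hermitian matrix $M$.

\begin{lemma}\label{lem:wasserstein}
Let $p\in[1,\infty)$, and let $M,M'$ be Hermitian matrices of the same size.
\begin{itemize}
\item[(i)] We have $W_p(\mu_M,\mu_{M'})\le\|M-M'\|_p$.
\item[(ii)] For each $\delta>0$ there are $R\in\mathbb N$ and $\eta>0$, depending only on $p$ and $\delta$, such that $W_p(\mu_M,\mu_\infty)\le\delta$ whenever $|\tau(M^r)-\kappa_r|\le\eta$ for all $r\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is a form of Lidskii's theorem \cite[Section III.4]{Bhatia}. If (ii) failed, some sequence of measures would converge to $\mu_\infty$ in moments but not in $W_p$. This is impossible by \cite[Section 2.4]{GLL}.
\end{proof}

\subsection{Probabilistic tools}

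In the \emph{configuration model}, each vertex has $d$ half-edges, and the $2m$ half-edges are paired uniformly at random. Conditioned on being simple, the resulting multigraph is uniform in $G(n,d)$. The following estimates are derived from the enumeration of regular graphs in Appendix \ref{app:count}.

\begin{lemma}\label{lem:count}
The configuration model is simple with probability at least $e^{-2d^2}$. Moreover, the following hold for a random $G\in G(n,d)$.
\begin{itemize}
\item[(i)] Any $f$ prescribed edges are all present with probability at most $e^{2d^2}(2e/\omega)^f$.
\item[(ii)] If $kd=o(n)$, then $G$ has at least $k$ components isomorphic to $K_{d+1}$ with probability at least $e^{-2d^2}(e^2\omega)^{-kd(d+1)/2}$.
\end{itemize}
\end{lemma}

We also need three known inequalities.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(i)] \emph{(Talagrand \cite{Talagrand}.)} If a random vector $\xi$ has independent coordinates in $[0,1]$ and $\mathcal T$ is closed and convex, then for the Euclidean distance and $t>0$,
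\[
\PP(\xi\in\mathcal T)\,\PP(\operatorname{dist}(\xi,\mathcal T)>t)\le e^{-t^2/4}.
\]
\item[(ii)] \emph{(Sudakov--Fernique, see \cite[Theorem 7.2.11]{Vershynin}.)} If two centered Gaussian processes satisfy $\EE(U_s-U_t)^2\le\EE(V_s-V_t)^2$ for all $s,t$, then $\EE\sup U_t\le\EE\sup V_t$.
\item[(iii)] \emph{(Bandeira--van Handel \cite[Theorem 3.1]{BvH}.)} Let $M$ be a real $k\times k$ matrix with independent centered Gaussian entries of variance at most $1$. If the variances in each row and column sum to at most $D$, then $\EE\|M\|\le C(\sqrt D+\sqrt{\log k})$, where $C$ is absolute.
\end{itemize}
\end{lemma}

\section{Colored graphs of polynomial degree}\label{sec:moments}

Throughout this section, we fix $a\in(0,1)$ and $b\in(0,a/2]$, and we assume
\begin{equation}\label{eq:poly}
d\ge n^a,\qquad N=\omega^{o(1)}.
\end{equation}
Thus $d\omega^{-b}\ge n^{a/2}$. For sequences of matrices, we write $M\approx M'$ if $\|M-M'\|_2\le\omega^{-c}$ for some constant $c>0$. This relation is transitive. It is preserved by finite sums, adjoints and restrictions, and by multiplication on either side with a matrix of operator norm at most $\omega^{o(1)}$.

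\subsection{A Criterion}

Two properties of $G$ will take the place of the locally tree-like condition. Neither refers to a particular color. Recall that a nonnegative matrix is \emph{doubly substochastic} if its row and column sums are at most $1$.

\begin{definition}
A graph $G\in G(n,d)$ is \emph{strongly asymmetric} if
\[
\sum_{(x,y)\in\vec E}(PAQ)_{xy}\le nd\,\omega^{-b}
\]
for all doubly substochastic $n\times n$ matrices $P,Q$ of which at least one has zero diagonal.
\end{definition}

\begin{definition}\label{def:sketch}
Let $r\ge1$ and $L=\omega^{b/(4r+6)}$. A \emph{sketch} is an $nN\times nN$ matrix with at most $ndL^{-3/4}$ nonzero entries, all having real and imaginary parts in $\{0,\pm L/\sqrt d\}$. A pair $(x,y)$ is \emph{heavy} for a matrix $\Pi$ if
\[
\|\Pi_{xy}\|_{\HS}^2>\frac N{Ld}.
\]
The graph $G$ is \emph{$r$-unpredictable} if, for every product $\Pi$ of $r$ sketches with $\|\Pi\|_2\le L^{r+1}$, at most $2ndL^{-1/2}$ directed edges of $G$ are heavy for $\Pi$.
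\end{definition}

The high moments of $H$ may diverge. The criterion therefore concerns a nearby matrix $B$ of moderate norm, which we construct in Lemma \ref{lem:split}.

\begin{theorem}\label{thm:criterion}
Assume \eqref{eq:poly} and fix $R$. Consider a sequence of graphs $G\in G(n,d)$ that are strongly asymmetric and $r$-unpredictable for $1\le r<R$, with arbitrary $U(N)$-colors. Let $B$ be Hermitian matrices such that
\begin{equation}\label{eq:B}
B\approx H,\qquad\|B\|\le\omega^{o(1)},\qquad\|B_{xy}\|\le\frac{A_{xy}+2/\omega}{\sqrt d}\quad\text{for all }x,y.
\end{equation}
Then $\Delta(B^r)\approx\kappa_rI$ for $0\le r\le R$. In particular, $\tau(B^r)\to\kappa_r$ for these $r$.
\end{theorem}

\begin{proof}
The claim is trivial for the exponent $0$, and $\Delta B\approx\Delta H=0$. Suppose that it holds for all exponents up to $r$, where $1\le r<R$. Take $L$ as in Definition \ref{def:sketch} and put $s=L/\sqrt d$. In this proof, $G$ and $B$ are deterministic, and probabilities refer to an auxiliary rounding.

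\medskip\noindent\emph{Step 1: Sparsification.}
Each real or imaginary part $z$ of an entry of $B$ satisfies $|z|\le s$. Replace it by $s\operatorname{sgn}z$ with probability $|z|/s$, and by $0$ otherwise, making all choices independently. The resulting matrix $S$ need not be Hermitian. The matrix $\Xi=B-S$ has independent centered entries. For an entry $(\alpha,\beta)$ in the block $(x,y)$,
\begin{equation}\label{eq:variance}
\EE|\Xi_{\alpha\beta}|^2\le\frac{2L}d\Big(A_{xy}+\frac2\omega\Big),\qquad
\PP(S_{\alpha\beta}\ne0)\le\frac2L\Big(A_{xy}+\frac2\omega\Big).
\end{equation}
The expected number of nonzero entries of $S$ is at most $6N^2nd/L$. Hence $S$ is a sketch with probability $1-o(1)$. The matrices $\EE\,\Xi\Xi^*$ and $\EE\,\Xi^*\Xi$ are diagonal, with entries at most $6NL$. Therefore $\EE SS^*$ and $\EE S^*S$ have norm at most $\|B\|^2+6NL\le L^2$.

Let $S_1,\dots,S_r$ be independent copies of $S$. Put $\Xi_i=B-S_i$, $\Pi_0=I$ and $\Pi_i=S_1\cdots S_i$. Integrating one factor at a time gives
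\begin{equation}\label{eq:product}
\EE\,\Pi_i\Pi_i^*\preceq L^{2i}I,\qquad\EE\,\Pi_i^*\Pi_i\preceq L^{2i}I .
\end{equation}
In particular, $\|\Pi_r\|_2\le L^{r+1}$ with probability $1-o(1)$. We will use the telescoping identity
\begin{equation}\label{eq:telescope}
B^l-\Pi_l=\sum_{i=1}^l\Pi_{i-1}\Xi_iB^{l-i},\qquad l\le r .
\end{equation}

\noindent\emph{Step 2: A variance estimate.}
Let $1\le i\le l\le r$. Let $M$ be one of $\Pi_{i-1}$, $\Delta\Pi_{i-1}$, $\Pi_{i-1}^\circ$, and let $M'$ be one of $B^{l-i}$, $\Delta(B^{l-i})$, $(B^{l-i})^\circ$. By \eqref{eq:product} and $\|B\|\le L$, the matrices
\[
P_{xy}=\frac{\EE\|M_{xy}\|_{\HS}^2}{NL^{2(i-1)}},\qquad
Q_{xy}=\frac{\|M'_{xy}\|_{\HS}^2}{NL^{2(l-i)}}
\]
are doubly substochastic. Since $\Xi_i$ is independent of $M$ and has independent centered entries,
\[
\EE|(M\Xi_iM')_{\alpha\beta}|^2=\sum_{\alpha',\beta'}\EE|M_{\alpha\alpha'}|^2\;\EE|\Xi_{\alpha'\beta'}|^2\;|M'_{\beta'\beta}|^2 .
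\]
By \eqref{eq:variance}, every deterministic set $F\subset[n]^2$ thus satisfies
\begin{equation}\label{eq:key}
\EE\big\|(M\Xi_iM')|_F\big\|_2^2\le\frac{2NL^{2r-1}}{nd}\sum_{(x,y)\in F}\Big((PAQ)_{xy}+\frac2\omega\Big).
\end{equation}
The last sum is at most $3nd\omega^{-b}$ in two cases. In the first, $F$ is the diagonal, and we use $(PAQ)_{xx}\le1$. In the second, $F=\vec E$ and either $\Delta M=0$ or $\Delta M'=0$, and we use strong asymmetry. In both cases, \eqref{eq:key} is at most $6NL^{2r-1}\omega^{-b}\le\omega^{-b/2}$.

Apply the first case to the terms of \eqref{eq:telescope}. Apply the second to the two terms on the right of
\[
\Pi_{i-1}\Xi_iB^{r-i}-(\Delta\Pi_{i-1})\,\Xi_i\,\Delta(B^{r-i})
=\Pi_{i-1}^\circ\Xi_iB^{r-i}+(\Delta\Pi_{i-1})\,\Xi_i\,(B^{r-i})^\circ .
\]
By Markov's inequality, the finitely many norms involved are all at most $\omega^{-b/8}$ with probability $1-o(1)$. We can therefore fix sketches $S_1,\dots,S_r$ such that $\|\Pi_r\|_2\le L^{r+1}$ and
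\begin{gather}
\Delta\Pi_l\approx\Delta(B^l)\approx\kappa_lI\qquad(l\le r),\label{eq:diag}\\
(B^r-\Pi_r)|_{\vec E}\approx\sum_{i=1}^r\big((\Delta\Pi_{i-1})\,\Xi_i\,\Delta(B^{r-i})\big)\big|_{\vec E}.\label{eq:edges}
\end{gather}
The second relation in \eqref{eq:diag} is the induction hypothesis.

\medskip\noindent\emph{Step 3: The recursion.}
Let $F$ be the set of directed edges that are not heavy for $\Pi_r$ and at which the blocks of $S_1,\dots,S_r$ all vanish. Since $G$ is $r$-unpredictable,
\begin{equation}\label{eq:F}
\frac{|\vec E\setminus F|}{nd}\le2L^{-1/2}+rL^{-3/4}.
\end{equation}
The left-hand side equals $\|H-H|_F\|_2^2$. Hence $K:=H|_F$ satisfies $K\approx B$ and $K^*\approx B$. By the choice of $F$, we have $\|\Pi_r|_F\|_2^2\le1/L$ and $\Xi_i|_F=B|_F$. Restriction to $F$ commutes with multiplication by block-diagonal matrices. So \eqref{eq:edges}, \eqref{eq:diag} and \eqref{eq:catalan} give
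\[
(B^r)|_F\approx\sum_{i=1}^r\big((\Delta\Pi_{i-1})\,B\,\Delta(B^{r-i})\big)\big|_F
\approx\sum_{i=1}^r\kappa_{i-1}\kappa_{r-i}\,B|_F\approx\kappa_{r+1}K .
\]
In the middle step we replace $\Delta\Pi_{i-1}$ first, so that each error is multiplied only by matrices of norm at most $\omega^{o(1)}$.

Let $d_x$ be the number of directed edges of $F$ leaving $x$. Then $(KK^*)_{xx}=(d_x/d)I$, and \eqref{eq:F} yields $\Delta(KK^*)\approx I$. It also follows that each block row of $K$ is a contraction, so $\|\Delta(MK^*)\|_2\le\|M\|_2$ for every $M$. We conclude that
\[
\Delta(B^{r+1})\approx\Delta(B^rK^*)=\Delta\big((B^r)|_F\,K^*\big)\approx\kappa_{r+1}\Delta(KK^*)\approx\kappa_{r+1}I .\qedhere
\]
\end{proof}

\subsection{Random regular graphs}

We now verify the two properties. The first is a variant, with two vertex maps, of the asymmetry of random regular graphs studied by Kim, Sudakov and Vu \cite{KSV}.

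\begin{lemma}\label{lem:asym}
Under \eqref{eq:poly}, a random $G\in G(n,d)$ is strongly asymmetric with probability at least $1-\exp(-nd\omega^{-b})$.
\end{lemma}

\begin{proof}
By transposition, we may assume that $P$ has zero diagonal. A doubly substochastic matrix is a convex combination of partial permutation matrices \cite{Mirsky}. So let $\pi,\pi'$ be injections from subsets of $[n]$ to $[n]$, where $\pi$ has no fixed point. We must show that at most $nd\omega^{-b}$ ordered pairs $(x,y)$ have both $\{x,y\}$ and $\{\pi(x),\pi'(y)\}$ in $E$.

The two edges can coincide only if $y=\pi(x)$, which accounts for at most $n$ pairs. Each edge is used by at most four pairs, so each pair shares an edge with at most six others. If the bound fails, a greedy choice therefore gives $t=\lceil nd\omega^{-b}/8\rceil$ pairs that use $2t$ distinct edges of $G$. Both $n\log n$ and $d^2$ are $o(t)$. By Lemma \ref{lem:count}(i), the probability that this happens for some $\pi,\pi'$ is at most
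\[
(n+1)^{2n}e^{2d^2}\binom{n^2}t\Big(\frac{2e}\omega\Big)^{2t}\le e^{o(t)}\big(32e^3\omega^{b-1}\big)^t\le e^{-8t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unpred}
Under \eqref{eq:poly}, for each fixed $r\ge1$, a random $G\in G(n,d)$ is $r$-unpredictable with probability at least $1-\exp(-nd\omega^{-b})$.
\end{lemma}

\begin{proof}
Put $T=ndL^{-3/4}$ and $t=\lceil ndL^{-1/2}\rceil$. The number of $r$-tuples of sketches is at most
\[
(8en^2N^2/T)^{rT}=e^{O(T\log\omega)}=e^{o(t)}.
\]
A product with $\|\Pi\|_2\le L^{r+1}$ has at most $h=ndL^{2r+3}=nd\omega^{b/2}$ heavy pairs, and they do not depend on $G$. By Lemma \ref{lem:count}(i), the probability that $t$ edges of $G$ have a heavy orientation is at most
\[
e^{2d^2}\Big(\frac{eh}t\cdot\frac{2e}\omega\Big)^t\le e^{2d^2}\big(2e^2L^{1/2}\omega^{b/2-1}\big)^t\le e^{-2t}.
\]
A union bound over the tuples finishes the proof, since $t\ge nd\omega^{-b}$.
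\end{proof}

\section{Higher Order Convergence and Sharp Tails}\label{sec:higher}

\subsection{The trivial eigenvalue and the main results}

We begin with two elementary obstructions to convergence.

\begin{lemma}\label{lem:necessary}
If $G\in G(n,d)$ has at least $k$ components, then
\[
W_p(\mu(G),\mu_\infty)\ge(k/n)^{1/p}(\sqrt d-2).
\]
Moreover, if $G_n\in G(n,d_n)$ and $\mu(G_n)$ converges weakly to $\mu_\infty$, then $d_n=o(n)$.
\end{lemma}

\begin{proof}
The measure $\mu(G)$ has mass at least $k/n$ at $d/\sqrt q\ge\sqrt d$, and this mass must be moved into $[-2,2]$. For the second claim, remove one trivial eigenvalue. This does not change the weak limit, and it leaves the second moment $(d/q)(1-d/n)$. If $d\ge cn$ along a subsequence, Fatou's lemma gives $\kappa_2\le1-c$, which is false.
\end{proof}

For $N_0\in\mathbb N^+\cup\{\infty\}$, define
\[
\mathcal W_p(G,N_0):=\sup\big\{W_p(\mu(G,\sigma),\mu_\infty):\ \sigma\text{ is a $U(N)$-color},\ N\le N_0,\ N<\infty\big\}.
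\]
We call a sequence $N_n$ \emph{admissible} if $N_n=(n/q_n)^{o(1)}$. When $q_n=n^{o(1)}$, we call every sequence admissible, including $N_n=\infty$.

\begin{theorem}\label{thm:main}
Let $G_n\in G(n,q_n+1)$ be uniformly random, with $q_n\to\infty$ and $q_n=o(n)$, and let $N_n$ be admissible. For each $p\in[1,\infty)$, almost surely,
\[
\mathcal W_p(G_n,N_n)=(1+o(1))\,q_n^{1/2}n^{-1/p}+o(1).
\]
In particular, $\mathcal W_p(G_n,N_n)\to0$ almost surely if and only if $q_n=o(n^{2/p})$.
\end{theorem}

No independence between the graphs $G_n$ is needed. The case $q_n=n^{o(1)}$ recovers \cite[Theorem 4.1]{GLL}. Since an $N$-lift is a color by permutation matrices, we also obtain the following.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, suppose that $q_n=o(n^{2/p})$. Then almost surely, every sequence of lifts $\widetilde G_n$ of $G_n$ with at most $N_n$ sheets satisfies $W_p(\mu(\widetilde G_n),\mu_\infty)\to0$.
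\end{corollary}

\begin{theorem}\label{thm:tail}
Fix $p\in(2,\infty)$ and $\varepsilon>0$. Let $G_n\in G(n,q_n+1)$ be uniformly random, with $q_n\to\infty$ and $q_n=o(n^{2/p})$, and let $N_n$ be admissible. Then
\[
\lim_{n\to\infty}\frac{\log\PP\big(W_p(\mu(G_n),\mu_\infty)>\varepsilon\big)}{nq_n^{2-p/2}\log(n/q_n)}
=\lim_{n\to\infty}\frac{\log\PP\big(\mathcal W_p(G_n,N_n)>\varepsilon\big)}{nq_n^{2-p/2}\log(n/q_n)}
=-\frac{\varepsilon^p}2 .
\]
\end{theorem}

To prove these theorems, we write $H=B+Y+H[w]$. The matrix $B$ is handled by Theorem \ref{thm:criterion}, the matrix $Y$ plays the role of the trivial eigenvalue, and $w$ is a small exceptional weight. From now on,
\[
\theta:=d^{1/2}n^{-1/p}.
\]

\subsection{A substitute for the trivial eigenvalue}

Let $0\le\rho\le2/\omega$. For $v\in[0,1]^{\binom n2}$, define the nonnegative convex function
\[
\Phi(v):=\sup_Q\ 2\sum_{x<y}(v_{xy}-\rho)\|Q_{xy}\|_*,
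\]
where $Q$ runs over Hermitian $nN\times nN$ matrices with $\|Q\|_*\le1$. The next lemma follows from duality and Gaussian comparison. Its proof is in Appendix \ref{app:dense}.

\begin{lemma}\label{lem:dense}
Suppose that $d\ge\log n$ and $N\le n$.
\begin{itemize}
\item[(i)] Every Hermitian $M$ with $\Delta M=0$ and $\|M_{xy}\|\le v_{xy}$ is a sum $M'+M''$ of Hermitian matrices with $\|M'\|\le\Phi(v)$ and $\|M''_{xy}\|\le\rho$ for all $x,y$.
\item[(ii)] If $\xi$ has independent Bernoulli$(\rho)$ coordinates, then $\Phi(\xi)\le C_0N\sqrt d$ with probability at least $1/2$, where $C_0$ is absolute.
\end{itemize}
\end{lemma}

We transfer this to regular graphs, losing only a factor $1+\delta$ in the density.

\begin{lemma}\label{lem:split}
Suppose that $d\ge\log n$ and $N\le n$. For each $\delta\in(0,1)$ there are $C,c>0$, depending only on $\delta$, with the following property. For any $u>0$, with probability at least $1-Ce^{2d^2}(e^{-u}+e^{-cm})$, a random $G\in G(n,d)$ has a weight $w$ with $|w|^2\le Cu$ such that, for every $U(N)$-color,
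\[
H=B+Y+H[w],\qquad\|B\|\le CN,\qquad\max_{x,y}\|Y_{xy}\|\le\frac{1+\delta}{\omega\sqrt d},
\]
for some Hermitian matrices $B$ and $Y$.
\end{lemma}

\begin{proof}
Fix an integer $k$ with $(1+\delta)(1-1/k)^2>1$. Put
\[
\rho=1-\exp\Big(-\frac{1+\delta}{k\omega}\Big)\le\frac{1+\delta}{k\omega},\qquad
\mathcal T=\{v:\Phi(v)\le C_0N\sqrt d\}.
\]
List the $m$ pairs of the configuration model in a uniformly random order. Cut the list into $k$ groups of prescribed sizes at most $h=\lceil m/k\rceil$. Each group has the same law as an initial segment of the list.

The list can be generated by drawing independent uniform ordered pairs of half-edges, and accepting a draw if its two half-edges are distinct and unused. Until $h$ draws have been accepted, each draw is accepted with conditional probability at least $(1-h/m)^2$. Stop after an independent Poisson number of draws with mean $(1+\delta)m/k$. The probability of fewer than $h$ acceptances is at most the probability that a Poisson variable of mean $(1+\delta)(1-h/m)^2m/k$ is less than $h$. By the choice of $k$ and Chernoff's bound, this is at most $e^{-cm}$.

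For $x<y$, let $\xi_{xy}$ indicate that some draw, accepted or not, joins $x$ and $y$. These variables are independent Bernoulli$(\rho)$. By Lemmas \ref{lem:dense}(ii) and \ref{lem:tools}(i), we have $\operatorname{dist}(\xi,\mathcal T)^2\le4u$ with probability at least $1-2e^{-u}$.

Let $E_i$ be the set of non-loop edges formed by the $i$-th group. We have shown that, with probability at least $1-2e^{-u}-e^{-cm}$, there is $v^i\in\mathcal T$ with
\[
\sum_{e\in E_i}(1-v^i_e)^2\le4u .
\]
Take a union bound over $i$ and condition on simplicity, using Lemma \ref{lem:count}. This gives the stated probability, and the sets $E_i$ now partition $E$.

Put $w_e=1-v_e^i$ for $e\in E_i$, so that $|w|^2\le4ku$. For any color, $\sqrt d\,(H-H[w])=\sum_iM_i$, where $M_i$ is Hermitian, is supported on $E_i$, and satisfies $\|(M_i)_{xy}\|\le v^i_{xy}$. Apply Lemma \ref{lem:dense}(i) to each $M_i$, and take $B=d^{-1/2}\sum_iM_i'$ and $Y=d^{-1/2}\sum_iM_i''$.
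\end{proof}

\subsection{Dense spots}

For $p>2$, the main contribution to $\|H[w]\|_p$ comes from dense subgraphs on about $d$ vertices. We remove them in the spirit of the deletion method \cite{JR}. Put
\[
\gamma:=\exp\Big(-\sqrt{\log\min(d,\omega)}\Big).
\]
Then $\gamma\to0$, $\gamma d\to\infty$ and $\log(1/\gamma)=o(\Lambda)$.

\begin{lemma}\label{lem:spots}
Let $p>2$, and let $j=j_n$ be positive numbers with $d^2=O(j)$. With probability at least $1-\exp(-(1-o(1))j\Lambda)$, every weight $w$ and every color, of any dimension, satisfy
\[
\|H[w]\|_p\le\theta\Big(\frac{2j}{d^2}\Big)^{1/p}+\theta\Big(\frac{10\gamma^{1-2/p}|w|^2}{d^2}\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil\gamma d^2\rceil$. A \emph{spot} is a set of $\ell$ edges on at most $2d$ vertices. The number of spots in $K_n$ is at most
\[
\binom n{2d}\binom{2d^2}\ell\le(e\omega)^{2d}(2e/\gamma)^\ell=e^{o(\ell\Lambda)}.
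\]
By Lemma \ref{lem:count}(i), the probability that $G$ contains $\lceil j/\ell\rceil$ edge-disjoint spots is at most
\[
e^{2d^2}\big(e^{o(\ell\Lambda)}(2e/\omega)^\ell\big)^{\lceil j/\ell\rceil}\le\exp(-(1-o(1))j\Lambda).
\]
Outside this event, the union $E_0$ of a maximal family of edge-disjoint spots has at most $j$ edges, and $E\setminus E_0$ contains no spot. Write $w=w'+w''$, with $w'$ supported on $E_0$ and $w''$ on its complement. By \eqref{eq:norms} and \eqref{eq:weight},
\[
\|H[w']\|_p^p\le d^{p/2-1}j/m=2\theta^pj/d^2 .
\]

Let $T=d^{-1/2}H[w'']$. Then $\|T\|\le1$ and $\tau(T^2)\le2|w|^2/(nd^2)$. A closed walk $e_1e_2e_3e_4$ in $E\setminus E_0$ contributes at most $(w_{e_1}^2+w_{e_3}^2)/(2nd^4)$ to $\tau(T^4)$ in absolute value. Given $e_1$, the walk is determined by the directed edge $e_3$. That edge lies in the union of the neighborhoods of the two ends of $e_1$, a set of at most $2d$ vertices. So there are at most $2\ell\le4\gamma d^2$ choices for it. By the symmetry between $e_1$ and $e_3$,
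\[
\tau(T^4)\le\frac{8\gamma|w|^2}{nd^2}.
\]
For $|x|\le1$ and $s>0$, we have $|x|^p\le s^{p-2}x^2+s^{-2}x^4$. The choice $s=\gamma^{1/p}$ yields
\[
\|H[w'']\|_p^p=d^{p/2}\tau(|T|^p)\le10\gamma^{1-2/p}\theta^p|w|^2/d^2 .
\]
The lemma follows from the triangle inequality.
\end{proof}

\subsection{Proofs of the main results}

Both upper bounds come from one estimate.

\begin{proposition}\label{prop:tail}
Fix $p\ge2$, $\delta>0$ and $c_0\in(0,1)$. Let $N_n$ be admissible, and suppose that
\[
c_0d^2\le j\le m\,\min(d,\omega)^{-c_0}.
\]
Then a random $G\in G(n,d)$ satisfies
\[
\PP\Big(\mathcal W_p(G,N_n)>2\delta+(1+2\delta)\,\theta\,\big(1+(2j/d^2)^{1/p}\big)\Big)\le\exp(-(1-o(1))j\Lambda).
\]
\end{proposition}

\begin{proof}
We may assume that $\delta<1$. Take $R$ from Lemma \ref{lem:wasserstein}(ii). By passing to subsequences, we may assume that either $d=n^{o(1)}$, or $d\ge n^a$ for a constant $a\in(0,1)$. In the second case $N_n=e^{o(\Lambda)}$. By a union bound, it then suffices to treat a single dimension $N=N(n)\le N_n$, namely one for which the failure probability is largest.

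We claim that, outside an event of probability at most $e^{-j\Lambda}$, each color under consideration admits a Hermitian splitting $H=B+Y+H[w]$ with the following properties, uniformly in the graph and the color:
\begin{itemize}
\item[(a)] $\tau(B^r)=\kappa_r+o(1)$ for $r\le R$;
\item[(b)] $\|Y\|_p\le(1+\delta)\theta$;
\item[(c)] $|w|^2=o(m)$, and if $p>2$, then $\gamma^{1-2/p}\theta^p|w|^2/d^2=o(1+\theta^pj/d^2)$.
\end{itemize}

\noindent\emph{The case $d=n^{o(1)}$.}
Let $J=\lceil4j+\sqrt n\rceil$. By Lemma \ref{lem:count}(i), the probability that $G$ has $J$ edge-disjoint circles of length at most $R$ is at most
\[
\frac{e^{2d^2}}{J!}\Big(\sum_{l\le R}(2ed)^l\Big)^J\le e^{2d^2}n^{-J/3}\le e^{-j\Lambda}.
\]
Outside this event, let $w$ be the indicator of the union of a maximal such family. Put $Y=0$ and $B=H-H[w]$. Then (b) is trivial, and (c) follows from $|w|^2\le RJ$, $\gamma\to0$ and $\theta^p=n^{-1+o(1)}$.

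Call a closed walk \emph{tree-like} if it lifts to a closed walk on the $d$-regular tree. The product of the colors along such a walk is the identity. For $r\ge1$, each vertex of $G$ starts the same number $t_r=(\kappa_r+o(1))d^{r/2}$ of tree-like walks of length $r$. By rotating the walks, we see that exactly $t_r/d$ tree-like walks of length $r$ traverse a given directed edge at a given step. Hence at most $2r|w|^2t_r/d$ of the $nt_r$ walks meet the support of $w$. The remaining graph has girth greater than $R$, so all its closed walks of length $r\le R$ are tree-like. Therefore
\[
\tau(B^r)=d^{-r/2}t_r\big(1-O(|w|^2/m)\big),
\]
which gives (a).

\medskip\noindent\emph{The case $d\ge n^a$.}
Put $b=ac_0/2$. Since $\min(d,\omega)\ge\omega^a$, we have $j\le m\omega^{-2b}$. Thus
\[
d^2=o(j\Lambda),\qquad j\Lambda=o(m\omega^{-b}).
\]
Apply Lemma \ref{lem:split} with $u=2j\Lambda$, Lemma \ref{lem:asym}, and Lemma \ref{lem:unpred} for $1\le r<R$. Their total failure probability is at most $e^{-j\Lambda}$. Property (c) holds because $|w|^2=O(j\Lambda)$ and $\gamma\le\exp(-\sqrt{a\Lambda})$. The bound on the blocks of $Y$ gives
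\[
\|Y\|\le(1+\delta)\sqrt d,\qquad\|Y\|_2^2\le(1+\delta)^2/\omega ,
\]
so (b) follows from \eqref{eq:norms}. Finally, $B=H[1-w]-Y$ satisfies the block bound in \eqref{eq:B}, as well as $\|B\|\le CN$ and
\[
\|H-B\|_2\le\|Y\|_2+\|H[w]\|_2\le\omega^{-b/2}.
\]
Theorem \ref{thm:criterion} applies to every sequence of such graphs, colors and matrices $B$. Hence (a) holds uniformly, and the claim is proved.

\medskip
Now use (c), together with \eqref{eq:weight} if $p=2$ and with Lemma \ref{lem:spots} if $p>2$. Outside a further event of probability at most $\exp(-(1-o(1))j\Lambda)$, we obtain
\[
\|H[w]\|_p\le(1+o(1))\,\theta\,(2j/d^2)^{1/p}+o(1).
\]
Let $\lambda=(d/q)^{1/2}=1+o(1)$, so that $\mu(G,\sigma)=\mu_{\lambda H}$. By (a) and Lemma \ref{lem:wasserstein},
\[
W_p(\mu(G,\sigma),\mu_\infty)\le\delta+\lambda\|Y\|_p+\lambda\|H[w]\|_p .
\]
Together with (b), this proves the proposition.
\end{proof}

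\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Lemma \ref{lem:necessary} with $k=1$. For the upper bound, first let $p\ge2$ and $\delta\in(0,1)$. Take $j=\delta^pd^2/2=\delta^pm/\omega$ and $c_0=\delta^p/2$ in Proposition \ref{prop:tail}. Then
\[
\PP\big(\mathcal W_p(G_n,N_n)>2\delta+(1+2\delta)(1+\delta)\theta\big)\le\exp(-\delta^pd^2\Lambda/4).
\]
We have $d^2\Lambda/\log n\to\infty$, as one sees by treating $d\le\sqrt n$ and $d>\sqrt n$ separately. So these probabilities are summable. Apply the Borel--Cantelli lemma and let $\delta\to0$ along a sequence. Since $\theta\sim q^{1/2}n^{-1/p}$, this proves the theorem for $p\ge2$. In particular $\mathcal W_2(G_n,N_n)\to0$ almost surely, which also settles $p<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Put $s_n=\frac12nd^{2-p/2}\Lambda$, which is asymptotic to $\frac12nq^{2-p/2}\log(n/q)$. The assumption on $q$ means that $\theta\to0$.

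Let $0<t<\varepsilon^p$ and $j=tmd^{1-p/2}$. Then $2j/d^2=t\theta^{-p}\to\infty$, and Proposition \ref{prop:tail} applies with any $0<c_0<\min(1,p/2-1)$. Its threshold tends to $2\delta+(1+2\delta)t^{1/p}$, which is less than $\varepsilon$ for small $\delta$. Hence
\[
\PP\big(\mathcal W_p(G_n,N_n)>\varepsilon\big)\le\exp(-(t-o(1))s_n).
\]

Next let $t>\varepsilon^p$ and $k=\lceil tnd^{-p/2}\rceil$. Then $k\to\infty$ and $kd=o(n)$. By Lemma \ref{lem:necessary}, a graph with at least $k$ components has $W_p(\mu(G),\mu_\infty)\ge t^{1/p}-o(1)>\varepsilon$. By Lemma \ref{lem:count}(ii),
\[
\PP\big(W_p(\mu(G_n),\mu_\infty)>\varepsilon\big)\ge\exp(-(t+o(1))s_n).
\]
Since $W_p(\mu(G_n),\mu_\infty)\le\mathcal W_p(G_n,N_n)$, letting $t\to\varepsilon^p$ in both bounds proves the theorem.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}

\begin{proof}
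Liebenau and Wormald \cite{LW}, completing work of McKay and Wormald, prove that for all $1\le d\le n-2$ with $nd$ even,
\[
|G(n,d)|\sim e^{1/4}\binom{n-1}d^n\binom{\binom n2}m\Big/\binom{n(n-1)}{2m}.
\]
Each simple graph arises from $d!^n$ of the $(2m-1)!!$ pairings. So the probability of simplicity is
\[
\frac{|G(n,d)|\,d!^n}{(2m-1)!!}\sim e^{1/4}\,\frac{\big((n-1)(n-2)\cdots(n-d)\big)^n}{\prod_{i=0}^{m-1}\big(n(n-1)-2i-1\big)}.
\]
The last fraction is at least $(1-d/n)^{nd}\ge e^{-2d^2}$, which proves the first claim.

For (i), we may assume that $f\le m$. In the configuration model, the prescribed edges are present with probability at most
\[
\frac{d^{2f}}{(2m-1)(2m-3)\cdots(2m-2f+1)}\le\frac{d^{2f}}{m(m-1)\cdots(m-f+1)}\le\Big(\frac{ed^2}m\Big)^f .
\]
Since $ed^2/m=2e/\omega$, conditioning on simplicity gives (i).

For (ii), prescribe the vertex sets of the cliques. Put $n'=n-k(d+1)$ and $f=kd(d+1)/2$. By the first claim applied to $n'$, the probability in question is at least
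\[
\frac{|G(n',d)|}{|G(n,d)|}\ge e^{-2d^2}\,\frac{(2m-2f-1)!!}{(2m-1)!!}\,d!^{\,k(d+1)}\ge e^{-2d^2}(nd)^{-f}(d/e)^{2f}.
\]
The right-hand side equals $e^{-2d^2}(e^2\omega)^{-f}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dense}}\label{app:dense}

\begin{proof}
Equip the real space of Hermitian matrices with the inner product $\Tr(MQ)$. The compact convex set
\[
\mathcal K_v=\{M:\ \Delta M=0,\ \|M_{xy}\|\le v_{xy}\text{ for }x<y\}
\]
has support function $2\sum_{x<y}v_{xy}\|Q_{xy}\|_*$. The operator norm ball $\mathcal B$ of radius $\Phi(v)$ has support function $\Phi(v)\|Q\|_*$. Let $\mathcal K_\rho$ correspond to the constant vector $\rho$. By the definition of $\Phi$, the support function of $\mathcal K_v$ is at most that of $\mathcal B+\mathcal K_\rho$. Hence $\mathcal K_v\subset\mathcal B+\mathcal K_\rho$, which is (i).

For (ii), let $\epsilon_{xy}$ be independent uniform signs and $g_{xy}$ independent standard Gaussians, all independent of $\xi$. Symmetrization and Jensen's inequality give
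\[
\EE\Phi(\xi)\le4\,\EE\sup_Q\sum_{x<y}\epsilon_{xy}\xi_{xy}\|Q_{xy}\|_*
\le4\sqrt{\frac\pi2}\ \EE\sup_Q\sum_{x<y}g_{xy}\xi_{xy}\|Q_{xy}\|_* .
\]
Let $\Gamma$ have the block $\xi_{xy}Z_{xy}$ at each $x<y$ and zero blocks elsewhere, where all real and imaginary parts of the entries of the $Z_{xy}$ are independent standard Gaussians. Since
\[
\big(\|Q_{xy}\|_*-\|Q'_{xy}\|_*\big)^2\le N\|Q_{xy}-Q'_{xy}\|_{\HS}^2,
\]
we may condition on $\xi$ and apply Lemma \ref{lem:tools}(ii) with the dominating process $\sqrt N\operatorname{Re}\Tr(\Gamma^*Q)$. Its supremum is at most $\sqrt N\|\Gamma\|$.

Let $D$ be the maximum degree of the graph with edge indicators $\xi$. Then $e^{\EE D}\le\EE e^D\le n\exp((e-1)n\rho)$, so $\EE D\le5d$. Apply Lemma \ref{lem:tools}(iii), given $\xi$, to the real and imaginary parts of $\Gamma$. With absolute constants $C$ and $C'$, we get
\[
\EE\Phi(\xi)\le C\sqrt N\Big(\EE\sqrt{ND}+\sqrt{\log(nN)}\Big)\le C'N\sqrt d .
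\]
Markov's inequality gives (ii) with $C_0=2C'$.
\end{proof}

\end{document}
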